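# The Price of a Reliable Replay: Regret versus Payoff Fluctuation in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chu, Langford and Wang showed that one replay of $T$ trials evaluates a fixed policy to within $O(1/\sqrt T)$. We ask how much regret a learning algorithm must accept to have the same guarantee. We study linear click probabilities with $K$ arms whose features are independent uniform unit vectors in $\mathbb R^d$. Let $R$ be an algorithm's worst-case regret, let $\sigma$ be the worst-case 90% deviation of its total payoff from its mean, and let $\ell=\min\{\ln K,d\}$. Our lower bounds assume $T\ge Cd^3$ and $R\le c\sqrt{\ell/d}\,T^{5/6}$.

For $K\le e^{\sqrt d}$, every algorithm satisfies $R\sigma=\Omega(T\ell\sqrt d)$. For algorithms whose mean payoff is rotation invariant, such as shared-parameter LinUCB, this holds for every $K$. An explicit algorithm attains the tradeoff, from minimax regret down to $\sigma=O(\sqrt T)$. When the arms form the whole unit ball, every algorithm satisfies $R\sigma=\Omega(d^{4/3}T)$. Fixed-policy accuracy then forces regret $\Omega(d^{4/3}\sqrt T)$, although $O(d\sqrt T)$ is otherwise achievable. Whether $4/3$ can be raised to $3/2$ for all algorithms remains open.

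## 1. Introduction

A recommendation algorithm is usually judged by the clicks it collects in one run, on live traffic or on a log. The replay method of Li et al. [1] makes the two equivalent. From about $KT$ events logged with uniformly random arms, it produces a history distributed exactly as a live run of $T$ trials.

Such a run is informative only if its payoff is close to its mean. For a fixed policy, the per-trial error is $O(1/\sqrt T)$ at constant confidence [1, Theorem 2]. For general algorithms concentration can fail, as shown by an algorithm whose behavior is decided by its first context [1, Example 3]. That algorithm learns nothing, and Li et al. observe that practical learners give stable results. One might therefore hope to extend the fixed-policy bound to good learning algorithms.

We show that learning well is itself an obstacle, even with i.i.d. data and a correct linear model. The optimal payoff is a curved function of the unknown parameter. The mean payoff of a low-regret algorithm stays close to this function, so somewhere it must bend in all $d$ directions. If a run concentrates, it is an accurate estimator of that mean, and a function that bends in many directions is hard to estimate.

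Our contributions are three lower bounds and an algorithm. The table gives their consequences for uniform spherical features and $T\ge Cd^5$. An algorithm is called *isotropic* if its mean payoff depends only on the norm of the parameter.

| Arms | Algorithms | Least regret | Least regret with fixed-policy accuracy |
|---|---|---|---|
| $2\le K\le e^{\sqrt d}$ | all | $\Theta(\sqrt{dT\ln K})$ | $\Theta(\sqrt{dT}\,\ln K)$ |
| $K\ge e^d$, or the unit ball | isotropic | $\Theta(d\sqrt T)$ | $\Theta(d^{3/2}\sqrt T)$ |
| $K\ge e^d$, or the unit ball | all | $\Theta(d\sqrt T)$ | $\Omega(d^{4/3}\sqrt T)$ and $O(d^{3/2}\sqrt T)$ |

The first row includes the arm counts for which replay is practical. The other rows matter mainly for live bucket tests, which have the same fluctuations.

**Related Work.** High-probability regret bounds for linear bandits [2, 4, 5] yield deviation bounds of the order of the regret. We know of no earlier lower bound in this model, valid for all algorithms at constant confidence, above the $\sqrt T$ caused by click noise.

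The closest tradeoff is due to Chen and Lu [6]; see also [7]. They show that, without contexts, regret times the standard deviation of an arm's *pull count* is $\Omega(T^{3/2})$ for algorithms with sublinear regret. Their hard instances have nearly tied arms, where a change in counts has little effect on payoff. Work on regret tails [8] concerns rare events, and the instability of LinUCB reported in [9] comes from misspecification.

Kong, Valiant and Brunskill [10] estimate the optimal value of a linear contextual bandit with a quadratic statistic, and prove lower bounds for that task. We borrow the statistic. Lower bounds for a prescribed target do not settle our question, because here the algorithm chooses its own mean and may move it by $R$, which can far exceed $\sigma$.

The same freedom appears in pseudodeterministic computation [11, 12]. The alternation of perturbing and conditioning in Section 3.3 is inspired by [12]. Section 3.2 uses a Bayesian second-order information inequality in the tradition of Bhattacharyya and van Trees [13, 14].

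## 2. Linear Contextual Bandit Problems

### 2.1 Notation

Fix $d\ge2$ and $K\ge2$. Trial $t=1,\dots,T$ proceeds as follows.

1. The world reveals a context consisting of $K$ independent uniform unit vectors in $\mathbb R^d$, one for each arm.
2. The algorithm picks an arm, whose vector we call $\phi_t$.
3. It receives a payoff $r_t\in\{0,1\}$ with mean $\frac12+\langle\phi_t,\theta\rangle$. The parameter $\theta$ is unknown, and $\|\theta\|\le\frac14$.

This is a special case of the i.i.d. model of [1]. We also allow $K=\infty$, meaning that $\phi_t$ may be any point of the unit ball. Algorithms may randomize and may know $d$, $K$ and $T$.

For a unit vector $u$, let $w$ be the expected maximum of $\langle\phi,u\rangle$ over the available arms. It does not depend on $u$. Define
$$G=\sum_{t=1}^T r_t,\qquad F(\theta)=\mathbf E_\theta G,\qquad F^*(\theta)=T/2+Tw\|\theta\|.$$
The best policy has expected payoff $F^*(\theta)$, so $F\le F^*$. The algorithm's *regret* and *deviation* are
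$$R=\sup_\theta\,\big(F^*(\theta)-F(\theta)\big),\qquad \sigma=\min\Big\{x:\ \sup_\theta\Pr\nolimits_\theta\big(|G-F(\theta)|>x\big)\le0.1\Big\}.$$
The function $F$ is a polynomial in $\theta$, hence continuous.

We write $\ell=\min\{\ln K,d\}$ and $R_0=wd\sqrt T$. The closed ball of radius $\rho$ about the origin is $B(\rho)$, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between uses, and $\asymp$ means equality up to such constants.

### 2.2 Existing Guarantees and Baselines

For finite $K$, replay scans a uniformly logged stream, keeps an event when the algorithm picks the logged arm, and stops after keeping $T$ events. By [1, Theorem 1], the kept history has the law of a live run, and $KT$ events are read in expectation. Thus $\sigma/T$ is exactly the worst-case 90% error of replay. Fixed policies have $\sigma=O(\sqrt T)$, which we call *fixed-policy accuracy*.

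The Appendix proves the following routine facts.

**Lemma 1.**

(a) $w\asymp\sqrt{\ell/d}$, and hence $R_0\asymp\sqrt{dT\ell}$.

(b) Any rule for picking $\phi$ from one context satisfies $\|\mathbf E\,\phi\phi^\top\|_F\le C(\sqrt d+\ell)/d$.

(c) If $T\ge d^2$, every algorithm has $R\ge cR_0$ and $\sigma\ge c\sqrt T$.

## 3. Limits of Single-Run Evaluation

All lower bounds in this section assume
$$T\ge (d/c_0)^3\qquad\text{and}\qquad R\le c_0\,w\,T^{5/6},\tag{1}$$
where $c_0$ is a small absolute constant.

### 3.1 Common Setup

Each bound we prove is at most of order $T\ell\sqrt d$, which allows three reductions.

- We replace $R$ by $\max\{R,R_0\}$. This preserves (1) and, by Lemma 1(c), changes $R$ by at most a constant factor.
- We assume $\sigma\le R$, since otherwise $R\sigma\ge R_0^2\ge cT\ell d$.
- We assume $d>64$, since otherwise Lemma 1(c) already gives the bounds.

Set
$$\rho=\frac{100R}{Tw}\ \ge\ \frac{100\,d}{\sqrt T},\qquad \eta=\frac{Tw}{2\rho}=\frac{T^2w^2}{200R}.$$

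We generate the clicks from Gaussian measurements. In the *Gaussian experiment*, put
$$\psi_t=\sqrt{2\pi}\,\phi_t,\qquad Y_t=\langle\psi_t,\theta\rangle+Z_t,$$
with independent standard normal $Z_t$, and give the algorithm the payoff $\mathbf 1\{Y_t>0\}$. This experiment is defined for every $\theta\in\mathbb R^d$. The symbol $F$ still denotes the mean payoff in the original model.

**Lemma 2.** *In the Gaussian experiment, $\Pr_\theta(|G-F(\theta)|>\sigma)\le0.11$ for all $\theta\in B(2\rho)$.*

*Proof.* By (1), $2\rho\le200c_0T^{-1/6}\le\frac14$. Taylor's theorem shows that the click probabilities in the two models differ by at most $\frac\pi3\|\theta\|^3$. By the chain rule, the KL divergence between the two laws of the click history is at most $CT\|\theta\|^6$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $0.01$. ∎

For the rest of Section 3, probabilities refer to the Gaussian experiment. The transcript $\mathcal H_t$ contains the contexts, random bits, choices and measurements through trial $t$. Its likelihood relative to $\theta=0$ is
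$$p_\theta(\mathcal H_t)=\exp\Big(\sum_{s\le t}Y_s\langle\psi_s,\theta\rangle-\tfrac12\theta^\top V_t\theta\Big),\qquad V_t=\sum_{s\le t}\psi_s\psi_s^\top.$$
However the arms are chosen, a Gaussian prior with precision matrix $P$ therefore has a Gaussian posterior with precision $P+V_T$. Also, $\operatorname{tr}V_T\le2\pi T$.

The next lemma is the usual maximum-principle argument. It converts low regret into curvature.

**Lemma 3.** *Let $f$ be continuous on $B(\rho)$, with $|f-F^*|\le6R$. There is a point $\theta_*\in B(\rho/4)$ such that, for all $\theta\in B(\rho)$,*
$$f(\theta)\ge f(\theta_*)+2\eta\langle\theta_*,\theta-\theta_*\rangle+\eta\|\theta-\theta_*\|^2.$$
*If $f$ is smooth, its Laplacian satisfies $\Delta f(\theta_*)\ge2\eta d$.*

*Proof.* Let $\theta_*$ minimize $f(\theta)-\eta\|\theta\|^2$ on $B(\rho)$. The displayed inequality restates minimality. Comparison with $\theta=0$ gives $Tw\|\theta_*\|-\eta\|\theta_*\|^2\le12R$. The left side is at least $Tw\|\theta_*\|/2$, so $\|\theta_*\|\le\rho/4$. The minimum is therefore interior, which gives the last claim. ∎

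### 3.2 Moderately Many Arms

**Theorem 4.** *Under (1), every algorithm satisfies*
$$R\sigma\ge c\,T\min\{\ell\sqrt d,\ d\}.$$

For $K\le e^{\sqrt d}$, any algorithm with regret $O(R_0)$ thus has worst-case replay error $\Omega(\sqrt{K\ln K/L})$, where $L=KT$ is the expected log length. The rate for fixed policies is $\sqrt{K/L}$.

*Proof.* The definition of $\sigma$ gives no control of the variance, so we first replace $G$ by a bounded statistic.

**Step 1: a smooth substitute for $F$.** Let $\chi(\theta)=\mathbf E_\theta e^{iG/(2\sigma)}$, which is smooth in $\theta$. On $B(2\rho)$, Lemma 2 gives
$$\operatorname{Re}\big(\chi e^{-iF/(2\sigma)}\big)\ge0.89\cos\tfrac12-0.11>\tfrac12.$$
Define $\hat F=F+2\sigma\operatorname{Arg}(\chi e^{-iF/(2\sigma)})$, so that $|\hat F-F|\le\pi\sigma$. Then $\hat F/(2\sigma)$ is the imaginary part of a continuous, hence smooth, branch of $\log\chi$.

**Step 2: a prior.** Put $a=\sqrt{d/T}$. Let $\nu$ be the product density whose coordinate densities are proportional to $(1-x^2/a^2)_+^6$. Its support lies in $B(d/\sqrt T)$. For $m\in B(\rho)$, set $f(m)=\int\hat F(\theta)\nu(\theta-m)\,d\theta$. Then
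$$|f-F^*|\le R+\pi\sigma+R_0\le6R.$$
Lemma 3 gives a center $m$ such that, under the prior $\nu(\theta-m)$,
$$\mathbf E\,\Delta\hat F(\theta)\ge2\eta d.\tag{2}$$

**Step 3: integration by parts.** Let $q_t=\nu(\theta-m)p_\theta(\mathcal H_t)$ and $\Lambda_t=\Delta q_t/q_t$, with all derivatives taken in $\theta$. Let $X=e^{iG/(2\sigma)}/\chi(\theta)$, so $|X|\le2$. Integrating by parts twice gives
$$\mathbf E[X\Lambda_T]=\mathbf E\big[\chi\,\Delta(1/\chi)\big]=\mathbf E\Big[-\Delta\log\chi+\sum_j(\partial_j\log\chi)^2\Big].$$
Taking imaginary parts and using $|\chi|\ge\frac12$, we obtain
$$\frac{\mathbf E\,\Delta\hat F}{2\sigma}\le4\,\mathbf E\|\nabla\chi\|^2+2\sqrt{\mathbf E\Lambda_T^2}.\tag{3}$$

**Step 4: the two error terms.** Given $\mathcal H_{t-1}$, the vector $\psi_t$ is independent of $\theta$. By Lemma 1(b), its conditional second moment $\Sigma_t$ satisfies
$$\|\Sigma_t\|_F\le\kappa:=C(\sqrt d+\ell)/d.$$
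We take $C\ge1$, so that $\kappa\ge d^{-1/2}$.

For a real unit vector $v$,
$$\partial_v\chi=\mathbf E_\theta\Big[e^{iG/(2\sigma)}\sum_tZ_t\langle\psi_t,v\rangle\Big],$$
so $|\partial_v\chi|^2\le T\kappa$. Applying this to the real and imaginary parts gives $\|\nabla\chi\|^2\le2T\kappa$.

For the second term, the product rule gives
$$\Lambda_t=\Lambda_{t-1}+2Z_t\langle\psi_t,\nabla\log q_{t-1}\rangle+(Z_t^2-1)\|\psi_t\|^2.$$
Thus $\Lambda_t$ is a martingale for the filtration generated by $(\theta,\mathcal H_t)$. Its initial value is a sum of $d$ independent centered terms, so $\mathbf E\Lambda_0^2\le Cd/a^4=CT^2/d$.

Let $D=-\nabla^2\log\nu(\theta-m)$. This matrix is diagonal, and $\mathbf E\|D\|_F^2\le Cd/a^4$. The exponent 6 in the prior makes both of these moments finite. Since $\int\nabla^2q_{t-1}\,d\theta=0$,
$$\mathbf E\big[\nabla\log q_{t-1}(\nabla\log q_{t-1})^\top\mid\mathcal H_{t-1}\big]=V_{t-1}+\mathbf E[D\mid\mathcal H_{t-1}].$$
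The process $V_t-\sum_{s\le t}\Sigma_s$ is a martingale whose increments have bounded Frobenius norm. Hence $\mathbf E\|V_t\|_F\le T\kappa+C\sqrt T\le CT\kappa$, and
$$\mathbf E\langle\psi_t,\nabla\log q_{t-1}\rangle^2=\mathbf E\operatorname{tr}\big(\Sigma_t(V_{t-1}+D)\big)\le CT\kappa^2.$$
Summing the variances of the increments gives $\mathbf E\Lambda_T^2\le CT^2\kappa^2$.

Now (2) and (3) yield $\eta d\le C\sigma T\kappa$. Substituting for $\eta$ and $\kappa$,
$$R\sigma\ge\frac{cTw^2d}{\kappa}\ge\frac{cT\ell d}{\sqrt d+\ell},$$
which proves the theorem. ∎

### 3.3 Arbitrarily Many Arms

On the unit ball, Theorem 4 gives only $R\sigma\ge cdT$, which already follows from Lemma 1(c). The difficulty is that an algorithm can now spend all its measurements on a few directions chosen from the data. The next bound allows for this.

**Theorem 5.** *Under (1), for every $2\le K\le\infty$, every algorithm satisfies*
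$$R\sigma\ge c\,T\ell\,d^{1/3}.$$

In particular, a linear bandit algorithm with regret $O(d\sqrt T)$ on the unit ball has deviation $\Omega(d^{1/3}\sqrt T)$.

The proof grows a Gaussian distribution outward from the point supplied by Lemma 3, keeping half of its mass where $F$ is close to the tangent plane. The following lemma controls each step.

**Lemma 6.** *Consider adaptive linear measurements with standard normal noise, whose design matrix $V$ always has trace at most $Q$. Let $0\prec S\preceq I$, and let $P_t$ be the law of the transcript under the prior $N(m,t^2S)$. For every transcript event $A$ and all $t,t'\ge0$,*
$$|P_t(A)-P_{t'}(A)|\le\sqrt Q\,|t-t'|.$$

*Proof.* For $t>0$, write $\theta=m+tS^{1/2}z$ with $z$ standard normal. Differentiating the prior density gives
$$\frac{d}{dt}P_t(A)=\frac1t\operatorname{Cov}\big(\mathbf 1_A,\ \mathbf E[\|z\|^2\mid\mathcal H]\big).$$
Given $\mathcal H$, the vector $z$ is Gaussian with covariance $\Gamma=(I+t^2S^{1/2}VS^{1/2})^{-1}$. Therefore $\operatorname{Var}(\|z\|^2\mid\mathcal H)\ge2\operatorname{tr}\Gamma^2$. The law of total variance and the inequality $1-(1+x)^{-2}\le2x$ give
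$$\operatorname{Var}\,\mathbf E[\|z\|^2\mid\mathcal H]\le2\,\mathbf E\operatorname{tr}(I-\Gamma^2)\le4t^2Q.$$
Since $\operatorname{Var}\mathbf 1_A\le\frac14$, the derivative has absolute value at most $\sqrt Q$. Continuity covers $t=0$. ∎

*Proof of Theorem 5.* By the definition of $\eta$ and Lemma 1(a), it suffices to show
$$\sigma\ge c\,\eta\,d^{4/3}/T.\tag{4}$$

**Step 1: subtract the tangent plane.** Apply Lemma 3 to $F$, and put $g=2\eta\theta_*$, so that $\|g\|\le T/4$. On $B(\rho)$,
$$\tilde F(\theta):=F(\theta)-F(\theta_*)-\langle g,\theta-\theta_*\rangle\ \ge\ \eta\|\theta-\theta_*\|^2.\tag{5}$$
Add to the transcript one independent measurement $Y_0=\langle g,\theta\rangle/\sigma+Z_0$, and set
$$\tilde G=G-F(\theta_*)-\sigma Y_0+\langle g,\theta_*\rangle.$$
Since $\Pr(|Z_0|>3)<0.01$, Lemma 2 gives
$$\Pr\nolimits_\theta\big(|\tilde G-\tilde F(\theta)|>4\sigma\big)\le0.12\qquad\text{for }\theta\in B(\rho).\tag{6}$$
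The design matrix is now $V=V_T+gg^\top/\sigma^2$, with trace at most $Q:=2\pi T+\|g\|^2/\sigma^2$. Lemma 1(c) gives $T\le Q\le CT$.

Let $\varepsilon=1/(10\sqrt Q)$ and $J=\lceil d^{1/3}\rceil$. If $8\sigma J>\eta\rho^2/16$, then (4) follows from $\rho\ge100d/\sqrt T$. We may therefore assume the reverse. By (5), the sets
$$E_j=\{\theta\in B(\rho):\tilde F(\theta)\le8\sigma j\},\qquad 0\le j\le J,$$
then all lie in $B(\rho/2)$.

**Step 2: dilate and condition.** We construct Gaussians $\mu_j=N(m_j,(j\varepsilon)^2S_j)$, for $0\le j\le J$, with
$$\mu_j(E_j)\ge\tfrac12,\qquad 0\prec S_j\preceq I,\qquad \operatorname{tr}S_j^{-1}\le d+j^3/100.\tag{7}$$
Start with $m_0=\theta_*$ and $S_0=I$, so that $\mu_0$ is a point mass in $E_0$.

Suppose (7) holds for some $j<J$. Put $t=(j+1)\varepsilon$ and $\mu'=N(m_j,t^2S_j)$. Under both $\mu_j$ and $\mu'$,
$$\mathbf E\|\theta-m_j\|^2\le J^2\varepsilon^2d\le10^{-4}\rho^2.$$
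Each therefore gives probability below $0.01$ to the event $\|\theta-m_j\|>\rho/4$. As $\mu_j(B(\rho/2))\ge\frac12$, we get $\|m_j\|\le3\rho/4$. It follows that $\mu'(B(\rho))\ge0.99$.

Consider the transcript event $A=\{\tilde G\le8\sigma j+4\sigma\}$. By (6) and (7), its probability under the prior $\mu_j$ is at least $0.44$. By Lemma 6, its probability under the prior $\mu'$ is at least $0.34$.

Under $\mu'$, the probability that $\theta\notin B(\rho)$ or $|\tilde G-\tilde F(\theta)|>4\sigma$ is at most $0.13$. Outside this exception, $A$ implies $\theta\in E_{j+1}$. Hence
$$\Pr(\theta\in E_{j+1}\mid A)\ge1-0.13/0.34>\tfrac12.$$
Some transcript thus has a posterior that gives $E_{j+1}$ mass at least $\frac12$. Let $\mu_{j+1}$ be that posterior. It is Gaussian, with
$$S_{j+1}^{-1}=S_j^{-1}+t^2V.$$
The trace increases by at most $t^2Q=(j+1)^2/100$, so (7) holds for $j+1$.

**Step 3: the last Gaussian is wide.** Since $J^3\le8d$, we have $\operatorname{tr}S_J^{-1}\le2d$. Cauchy–Schwarz then gives $\operatorname{tr}S_J\ge d/2$.

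Put $t=J\varepsilon$ and $U=\|\theta-\theta_*\|^2$, with $\theta\sim\mu_J$. Then $\mathbf EU\ge t^2d/2$. Because $S_J\preceq I$, we also have $\operatorname{Var}U\le4t^2\,\mathbf EU$. By Chebyshev's inequality,
$$\Pr(U\le t^2d/4)\le32/d<\tfrac12.$$
So some point of $E_J$ has $U>t^2d/4$. At that point, (5) gives $\eta J^2\varepsilon^2d/4\le8\sigma J$, which implies (4). ∎

### 3.4 Isotropic Algorithms

Recall that an algorithm is isotropic if $F(\theta)$ depends only on $\|\theta\|$. This holds whenever the algorithm commutes with rotations of the features. Examples are shared-parameter LinUCB, linear Thompson sampling and $\epsilon$-greedy ridge regression, when their regularizers, priors and tie-breaking are rotation invariant.

**Theorem 7.** *Under (1), for every $2\le K\le\infty$, every isotropic algorithm satisfies*
$$R\sigma\ge c\,T\ell\sqrt d.$$

For these algorithms, concentrating the measurements on a few directions does not help. The mean payoff depends on the norm, and the norm remains uncertain because of all the other directions.

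*Proof.* Write $F(\theta)=f(\|\theta\|^2)$. Let $P_y$ be the law of the transcript when $\theta$ is uniform on the sphere $\|\theta\|^2=y$. Its density $p_y$, relative to the law at $\theta=0$, is smooth in $y>0$. Let $v(y)=\|\partial_yp_y\|_{L^1}$ and $\mathcal I=\int_{\rho^2/4}^{\rho^2}v(y)\,dy$.

Divide $[\rho^2/4,\rho^2]$ into at most $1+\mathcal I$ intervals, on each of which $\int v\le1$. The laws at the two ends of such an interval are within total variation distance $\frac12$. By Lemma 2, the corresponding values of $f$ differ by at most $2\sigma$. Consequently,
$$49R=Tw\rho/2-R\le f(\rho^2)-f(\rho^2/4)\le2\sigma(1+\mathcal I).$$
Since $\sigma\le R$, we obtain $\mathcal I\ge23R/\sigma$.

To bound $\mathcal I$ from above, take the prior $N(0,sI)$ with $sd\in[\rho^2/8,2\rho^2]$. Then $s\ge d/T$, so the posterior precision $I/s+V_T$ has trace at most $8T$. It therefore has $n\ge d/2$ eigenvalues that are at most $16T/d$. The posterior covariance dominates $s_1W$, where $s_1=d/(16T)$ and $W$ projects onto the corresponding eigenvectors.

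Given the transcript, we may thus write $\theta=\theta'+\sqrt{s_1}\,Wz$, where $z$ is standard normal and independent of $\theta'$. Condition on $\theta'$ and align one axis of the range of $W$ with $W\theta'$. This shows that the posterior law of $\|\theta\|^2$ is a mixture of translates of $s_1\chi^2_{n-1}$.

The density of $s_1\chi^2_{n-1}$ is unimodal, with maximum at most $C/(s_1\sqrt n)$. Hence the derivative of the posterior density of $\|\theta\|^2$ has $L^1$ norm at most $CT/d^{3/2}$. The same bound holds for the prior density $\nu_s$ of $\|\theta\|^2$, which is the density of $s\chi_d^2$.

Integrate the identity $\nu_s\,\partial_yp_y=\partial_y(\nu_sp_y)-\nu_s'p_y$ in absolute value over $y$ and the transcript. The two bounds give
$$\int\nu_s(y)v(y)\,dy\le CT/d^{3/2}.$$
Now average over $sd$ uniform in $[\rho^2/8,2\rho^2]$. Since $\Pr(\frac12\le\chi_d^2/d\le2)\ge c$, the averaged density is at least $c/\rho^2$ on $[\rho^2/4,\rho^2]$. Thus $\mathcal I\le C\rho^2T/d^{3/2}$. Comparing the two bounds on $\mathcal I$ gives $R\sigma\ge cTw^2d^{3/2}\ge cT\ell\sqrt d$. ∎

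## 4. Case Study: An Algorithm That Attains the Tradeoff

We now show that Theorem 7 is tight, and that Theorem 4 is tight for $K\le e^{\sqrt d}$.

### 4.1 The Algorithm

The algorithm explores uniformly and then plays greedily, as in [3]. It also estimates the optimal payoff, and uses the second half of the run to steer its own payoff to a slightly lower target. A run that has learned an unusually good direction gives up the surplus.

Put $y_t=r_t-\frac12$ and $z_t=d\,y_t\phi_t$. *Uniform play* picks a random arm, or a uniform unit vector if $K=\infty$. *Greedy play along $u$* maximizes $\langle\phi,u\rangle$. We assume that 10 divides $T$; up to nine extra trials change only the constants.

> **Algorithm 1 (Payoff steering).** Input: $\tau>0$.
>
> 1. Play uniformly until $\|\sum_t z_t\|\ge T\tau$ or $T/10$ trials have passed. Let $N$ be the number of trials used.
> 2. Play three more uniform batches of $N$ trials each. Let $\hat\theta_0,\hat\theta_1,\hat\theta_2$ be their averages of $z_t$. Set $u=\hat\theta_0/\|\hat\theta_0\|$, choosing $u$ uniformly if $\hat\theta_0=0$. Set $P=I-uu^\top$ and $\hat\beta=\langle P\hat\theta_1,P\hat\theta_2\rangle$.
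> 3. Play greedily along $u$ for $T/2-4N$ trials. Let $\hat\alpha$ be their average of $y_t/w$.
> 4. Set $\hat s=(\hat\alpha^2+\hat\beta_++\tau^2)^{1/2}$. If $\hat\alpha>0$, set $H=\min\{T-4N,\ T(\hat s-40\tau)_+/\hat\alpha\}$. Otherwise set $H=0$.
> 5. Set $\lambda=2(H+4N)/T-1\in[-1,1]$. In each of the last $T/2$ trials, play greedily along $u$ with probability $(1+\lambda)/2$, and along $-u$ otherwise.

### 4.2 Regret and Variance Analysis

**Theorem 8.** *Let $2\le K\le\infty$ and $\bar R\ge R_0$. Take $\tau=C_1\bar R/(Tw)$, where $C_1$ is a large absolute constant. Then Algorithm 1 is isotropic and has regret at most $C\bar R$. For every $\|\theta\|\le\frac14$,*
$$\sqrt{\operatorname{Var}_\theta G}\le C\Big(\sqrt T+\frac{T\ell\sqrt d}{\bar R}\Big).$$

By Chebyshev's inequality, $\sigma$ obeys the same bound. At minimax regret, the deviation is $O(\sqrt{T\ell})$, which is smaller than the regret by a factor of order $\sqrt d$.

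*Proof.* Every step commutes with rotations, so the algorithm is isotropic. Write
$$s=\|\theta\|,\quad \bar s=\sqrt{s^2+\tau^2},\quad \alpha=\langle\theta,u\rangle,\quad \beta=\|P\theta\|^2=s^2-\alpha^2.$$
We show that $G$ is close in $L^2$ to the deterministic target $T/2+wT(\bar s-40\tau)_+$.

**Step 1: exploration.** Under uniform play, $z_t$ has mean $\theta$ and covariance at most $(d/4)I$. Its centered projections onto unit vectors are sub-Gaussian with variance proxy $Cd$. Let $M_k$ be a sum of $k$ independent copies of $z_t-\theta$. Doob's inequality and a $\frac12$-net of the sphere of size at most $5^d$ give
$$\Pr\Big(\max_{k\le n}\|M_k\|\ge b\Big)\le e^{-cb^2/(nd)}\qquad\text{for }b\ge Cd\sqrt n.\tag{8}$$

We have $\tau\ge C_1d/\sqrt T$, so $\gamma:=T\tau^2/d\ge1$. Fix $x\ge1$, and let $M_k$ refer to the sequence in line 1, continued indefinitely. By (8), with probability at least $1-3e^{-c\gamma x}$,
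$$\max_{k\le T}\|M_k\|\le\frac{xT\tau}2,\qquad \max_{k\le T/x}\|M_k\|\le\frac{T\tau}2,\qquad N\|\hat\theta_0-\theta\|^2\le xT\tau^2.$$
For the last inequality we applied (8) to the batch defining $\hat\theta_0$, conditionally on $N$.

On this event, the first inequality and the stopping rule give $Ns\le2xT\tau$. The second shows that $N=T/10$, or $N>T/x$, or $Ns\ge T\tau/2$. In each case,
$$1/N\le10x\bar s/(T\tau).$$
If $s\le\tau$, then $s-\alpha\le2\tau$. If $s>\tau$, then
$$s-\alpha=\tfrac s2\|u-\theta/s\|^2\le2\|\hat\theta_0-\theta\|^2/s\le29x^2\tau.$$
Therefore $W:=(T(s-\alpha)+4Ns)/(T\tau)$ is at most $39x^2$ on this event. Integrating the tail bounds over $x\ge1$ gives
$$\|1/N\|_{L^2}\le\frac{C\bar s}{T\tau},\qquad T\tau\,\|(W-39)_+\|_{L^2}\le\frac{CT\tau}\gamma=\frac{Cd}\tau.\tag{9}$$

**Step 2: estimation.** Greedy play along $u$ has $\mathbf E[\phi_t\mid u]=wu$, and line 3 lasts at least $T/10$ trials. Hence
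$$wT\|\hat\alpha-\alpha\|_{L^2}\le C\sqrt T.\tag{10}$$

Given $N$ and $\hat\theta_0$, the statistic $\hat\beta$ has mean $\beta$ and variance at most $d\beta/(2N)+d^3/(16N^2)$. Since $P\hat\theta_0=0$, we have $\beta\le\|\hat\theta_0-\theta\|^2$, and so $\mathbf E[\beta\mid N]\le d^2/(4N)$. With (9), this gives
$$\|\hat\beta-\beta\|_{L^2}\le Cd^{3/2}\bar s/(T\tau).$$
Finally, $|\hat s-\bar s|\le|\hat\alpha-\alpha|+|\hat\beta-\beta|/\bar s$, so
$$wT\|\hat s-\bar s\|_{L^2}\le C\big(\sqrt T+wd^{3/2}/\tau\big).\tag{11}$$

**Step 3: steering.** Uniform trials have conditional mean $\mathbf E[y_t\mid\text{past}]=0$. The conditional means in lines 3 and 5 sum to $wH\alpha$. The martingale variance bound therefore gives
$$\|G-T/2-wH\alpha\|_{L^2}\le\sqrt T/2.$$

By construction, $H\hat\alpha=\min\{(T-4N)\hat\alpha_+,\ T(\hat s-40\tau)_+\}$. Using $\bar s\le s+\tau$, the amount by which this falls below $T(\hat s-40\tau)_+$ is at most
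$$T|\hat s-\bar s|+T|\hat\alpha-\alpha|+T\tau(W-39)_+.$$
It follows that
$$|H\alpha-T(\bar s-40\tau)_+|\le2T|\hat s-\bar s|+2T|\hat\alpha-\alpha|+T\tau(W-39)_+.$$
Combining this with (9)–(11),
$$\big\|G-T/2-wT(\bar s-40\tau)_+\big\|_{L^2}\le C\big(\sqrt T+wd^{3/2}/\tau\big).\tag{12}$$

Since $wd^{3/2}/\tau\asymp T\ell\sqrt d/\bar R$, the variance bound follows. The target is at least $F^*(\theta)-40Tw\tau$, and the right side of (12) is $O(\bar R)$. This proves the regret bound. ∎

### 4.3 The Price of Fixed-Policy Accuracy

**Corollary 9.** *Let $T\ge Cd^5$, and let $A$ be a sufficiently large absolute constant. The least regret among algorithms with $\sigma\le A\sqrt T$ is:*

1. *$\Theta(\sqrt{dT}\ln K)$ if $2\le K\le e^{\sqrt d}$;*
2. *between $cd^{4/3}\sqrt T$ and $Cd^{3/2}\sqrt T$ if $e^d\le K\le\infty$;*
3. *$\Theta(\ell\sqrt{dT})$ for every $K$, if only isotropic algorithms are allowed.*

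*Without the constraint on $\sigma$, the least regret is $\Theta(\sqrt{dT\ell})$.*

*Proof.* For the upper bounds, take $\bar R=\max\{R_0,\ell\sqrt{dT}\}$ in Theorem 8. For the lower bounds, apply Theorems 4, 5 and 7. An algorithm that violates (1) has regret above $c_0wT^{5/6}$, which already exceeds $\ell\sqrt{dT}$ when $T\ge Cd^5$. The last statement follows from Lemma 1(c) and from Theorem 8 with $\bar R=R_0$. ∎

## 5. Conclusions and Future Work

In the spherical linear model, the constant-confidence guarantee for fixed policies extends to learning algorithms only at a cost in regret. For $T\ge Cd^5$, the cost is a factor $\Theta(\sqrt{\ln K})$ when $K\le e^{\sqrt d}$. On the unit ball it is a factor $\Omega(d^{1/3})$ for all algorithms and $\Theta(\sqrt d)$ for isotropic ones. These are worst-case statements with unoptimized constants, so they do not conflict with the stability observed in [1] with about twenty arms.

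We have not closed the gap between $d^{4/3}$ and $d^{3/2}$ for general algorithms on the ball. The proof of Theorem 5 conditions on a whole transcript at every step, and this uses up the available variance after about $d^{1/3}$ steps. Conditioning on less might give the full bound.

Theorem 8 relies on the known spherical feature distribution, and we do not know whether its rate is attainable for arbitrary features. Our lower bounds also concern only the payoff of one run. Evaluators that resample the log and average many runs, such as [15], are outside their scope.

## Appendix: Proof of Lemma 1

For $K=\infty$, parts (a) and (b) are immediate. For finite $K$, write the feature of arm $a$ as $\zeta_a/\|\zeta_a\|$, where the $\zeta_a$ are independent standard Gaussian vectors. Their norms are independent of their directions.

**(a)** Let $M=\max_a\zeta_{a,1}$. Jensen's inequality over the norms gives $w\,\mathbf E\|\zeta_1\|\le\mathbf EM\le\sqrt{2\ln K}$. Together with $w\le1$, this proves the upper bound.

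For the lower bound, define $h(x)=\mathbf E[x/(x^2+\chi^2_{d-1})^{1/2}]$. This function is odd and increasing, and Jensen's inequality gives $h(x)\ge x/\sqrt{x^2+d}$ for $x\ge0$. Choosing the arm that attains $M$ shows
$$w\ge\mathbf Eh(M)=\int_0^\infty h'(x)\big(\Pr(M>x)-\Pr(M<-x)\big)\,dx.$$
The difference of probabilities is nonnegative. It is at least $\frac14$ for $x\le c\sqrt{\ln K}$, because the median of $M$ is at least $c\sqrt{\ln K}$ and $\Pr(M<0)\le\frac14$. Hence $w\ge h(c\sqrt{\ln K})/4\ge c\sqrt{\ell/d}$.

**(b)** Let $A$ be symmetric with $\|A\|_F=1$. For standard normal $Z$ and $|x|\le\frac14$, we have $\mathbf Ee^{x(Z^2-1)}\le e^{2x^2}$. Diagonalizing $A$ therefore gives $\mathbf E\exp\big((\zeta_a^\top A\zeta_a-\operatorname{tr}A)/4\big)\le e^{1/8}$. Using Jensen's inequality over the norms again,
$$d\;\mathbf E\,\phi^\top A\phi\le\mathbf E\max_a\zeta_a^\top A\zeta_a\le\sqrt d+4\ln K+\tfrac12.$$
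Taking the supremum over $A$ proves the claim when $\ln K\le d$. Otherwise, use $\|\mathbf E\,\phi\phi^\top\|_F\le1$.

**(c)** At $\theta=0$, the payoff of any algorithm is $\mathrm{Binomial}(T,\frac12)$, so $\sigma\ge c\sqrt T$.

For the regret, we use the standard hypercube argument. Let $\theta=b\xi$, with $\xi$ uniform on $\{\pm1\}^d$, and let $m_t$ be the posterior mean of $\xi$ before trial $t$. By Pinsker's inequality, $\mathbf Em_{t,i}^2$ is at most twice the mutual information between $\xi_i$ and the history. That information is at most the average KL divergence caused by flipping $\xi_i$, which is at most $Cb^2\sum_s\mathbf E\phi_{s,i}^2$. Summing over $i$ gives $\mathbf E\|m_t\|^2\le Cb^2T$.

Choose $b=c\sqrt{d/T}$ so that this is at most $d/4$ and $\|\theta\|\le\frac14$. Given the past, $\phi_t$ is independent of $\theta$ and its mean has norm at most $w$. Thus $\mathbf E\langle\phi_t,\theta\rangle\le wb\sqrt d/2$, while the best policy obtains $wb\sqrt d$. Summing over the trials gives $R\ge cwd\sqrt T=cR_0$. ∎
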